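# Coevolving Actions and Opinions of Anti-Coordinating Agents: A Counterexample to Convergence and a Short Proof Under a Self-Loop Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Liang, Ye, Zino, and Xia asserting that the actions and opinions of homogeneous anti-coordinating agents on an undirected two-layer network always converge. The theorem is false as stated: three agents updating in turn can switch actions forever. We then prove corrected versions for agents who update one at a time, each at least once in every window of a fixed length. A single energy identity assigns to each agent a margin, which depends on its two self-loop weights and the model parameters. If all margins are positive, the identity gives a short proof that every trajectory converges. If all margins are nonnegative, as on any network without self-loops, then for each activation sequence convergence holds for almost every initial opinion vector. With negative margins, it can fail on an open set.

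## 1 Introduction

Opinion formation is classically modeled by repeated averaging [1], and binary decisions by threshold rules, whose convergence on undirected networks follows from an energy function [2], [3]. Dehghani Aghbolagh *et al.* [4] joined the two in a game where each agent chooses an action and an opinion together. They proved convergence for homogeneous coordinating agents on undirected layers who update one at a time and *all have a self-loop in the action layer*. Their proof constructs a generalized ordinal potential [5], shows that the self-loops make each change of action raise it by a fixed amount, and ends with a case analysis of the trajectory.

Liang *et al.* [6] extended the model to anti-coordinating agents. Their main convergence result [6, Theorem 4] asserts, with no condition on self-loops, that actions settle in finite time and opinions converge. Its proof displays a potential and refers to [4] for the details, and we know of no other proof. For a related public-goods model, global convergence is reported as unresolved [7]. Our references to [6] concern the arXiv text, which we have not compared with the journal version.

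**That theorem cannot be proved at full strength, because it is false.** This paper shows why and proves what can be recovered. We keep the homogeneity and symmetry hypotheses of [6], activate one agent at a time, and make three contributions.

1. We give a counterexample on a triangle without self-loops, and a second one, with self-loops, that persists under small changes of the initial opinions (Theorem 1).
2. We prove the full conclusion of [6, Theorem 4] when an explicit margin is positive for every agent (Theorem 2). The proof consists of one completed square and a contraction in the maximum norm.
3. When the margins are only nonnegative, we prove the conclusion for almost every initial opinion vector, given the activation sequence. We also prove it for every trajectory when the parameters avoid an algebraic curve (Theorem 3). This argument is longer.

The potential and the plan of bounding the number of switches come from [4], whose theorem is not contradicted by our examples. What we add is the exact identity, which shows that opinion self-loops can supply the gain per switch. Our first counterexample uses the mechanism of Powell's cycle for coordinate descent in three variables [8]. Lemma 1 is a standard fact about asynchronous iterations [9], and Lemma 3 is a weak ergodicity statement of classical type [10]. Both are proved here.

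Sections 2 and 3 fix the notation and the model, Section 4 states the results, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation and Graphs

The agents form the set $\mathcal V=\{1,\dots,n\}$. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm. Given a symmetric row-stochastic matrix $W$, agent $j$ is a *neighbor* of $i$ if $w_{ij}>0$. A positive diagonal entry is a *self-loop*, and makes the agent its own neighbor.

### 2.2 Asynchronous Linear Iterations

Fix such a $W$, a number $\mu\in(0,1)$, and an activation sequence $\sigma(0),\sigma(1),\ldots\in\mathcal V$. We will repeatedly meet the iteration

$$
e_i(t+1)=\begin{cases}\mu\,(We(t))_i&\text{if } i=\sigma(t),\\ e_i(t)&\text{otherwise.}\end{cases}\tag{1}
$$

It is linear, and it preserves entrywise nonnegativity and entrywise positivity.

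**Lemma 1.** *Along any solution of (1), $\|e(t)\|_\infty$ is nonincreasing. It tends to $0$ if every agent is activated infinitely often.*

*Proof.* The entry rewritten at time $t$ has modulus at most $\mu\|e(t)\|_\infty$. So the norm never increases, and it is at most $\mu\|e(s)\|_\infty$ once every agent has been activated at or after time $s$. ∎

## 3 Model

### 3.1 Payoff Function

Agent $i$ holds an action $x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$, and the state is $z=(x,y)$. Actions are observed with weights $A$ and opinions are shared with weights $W$. Agents coordinate if $\varepsilon=+1$ and anti-coordinate if $\varepsilon=-1$.

**Assumption 1.** All agents have the same $\lambda,\beta\in(0,1)$, $\alpha\ge0$, and $\varepsilon\in\{-1,+1\}$. The matrices $A$ and $W$ are symmetric and row-stochastic.

Put $\mu=1-\lambda$. In state $z$, the payoff to agent $i$ for choosing action $\hat x$ and opinion $\hat y$ is

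$$
f_i=\frac{\varepsilon\lambda(1-\beta)}4\sum_j a_{ij}\big[(1-\hat x)(1-x_j)+(1+\alpha)(1+\hat x)(1+x_j)\big]-\frac{\beta\mu}2\sum_j w_{ij}(\hat y-y_j)^2-\frac{\beta\lambda}2(\hat y-\hat x)^2 .
$$

As in [4], a term with $j=i$ uses the agent's current strategy. Define

$$
B=\frac{\varepsilon(1-\beta)(2+\alpha)}{4\beta}A,\qquad b_0=\frac{\varepsilon(1-\beta)\alpha}{4\beta},\qquad h_i(z)=\mu(Wy)_i+(Bx)_i+b_0 .
$$

Up to terms independent of $(\hat x,\hat y)$, we have $f_i/\beta=\lambda\hat x\,h_i(z)-\frac12\big(\hat y-\mu(Wy)_i-\lambda\hat x\big)^2$.

### 3.2 Update Rule

The active agent $i$ plays a best response, keeping its action in a tie, and the others do not move:

$$
x_i(t+1)=\begin{cases}\operatorname{sgn}h_i(z(t))&\text{if }h_i(z(t))\ne0,\\ x_i(t)&\text{otherwise,}\end{cases}\qquad y_i(t+1)=\mu(Wy(t))_i+\lambda x_i(t+1).\tag{2}
$$

This is the rule in [6, Eq. (10)], whose discriminant is $\delta_i=2\lambda\beta h_i$. A *switch* is a step at which an action changes.

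**Assumption 2.** Exactly one agent $\sigma(t)$ is active at time $t$. For some $T$, every agent is active at least once in any $T$ consecutive steps.

The formulation in [6] has the same window condition but does not exclude simultaneous activations. We treat these in Remark 2.

A *steady state* is a state that (2) leaves unchanged whichever agent is active. Equivalently,

$$
y=\lambda(I-\mu W)^{-1}x\quad\text{and}\quad x_ih_i(z)\ge0\ \text{ for all } i.\tag{3}
$$

The inverse exists because $\mu<1$. By the expression for $f_i/\beta$, the steady states are exactly the Nash equilibria.

**Definition 1.** A trajectory *settles* if $x(t)$ is eventually constant and $z(t)$ converges to a steady state.

The assertion of [6, Theorem 4] includes the claim that every trajectory settles under Assumptions 1–2 with $\varepsilon=-1$.

**Lemma 2.** *If Assumption 1 holds and every agent is activated infinitely often, a trajectory with finitely many switches settles.*

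*Proof.* Let $x^*$ be the final action vector and $y^*=\lambda(I-\mu W)^{-1}x^*$. After the last switch, $y(t)-y^*$ solves (1), so $y(t)\to y^*$ by Lemma 1. Each later activation of $i$ has $x_i^*h_i(z(t))\ge0$, and passing to the limit gives (3). ∎

## 4 Results

Our results are expressed through the quantities

$$
\theta_i=\frac{\lambda}{1+\mu w_{ii}},\qquad \kappa_i=\mu w_{ii}\theta_i+b_{ii}=\frac{\lambda\mu w_{ii}}{1+\mu w_{ii}}+\frac{\varepsilon(1-\beta)(2+\alpha)}{4\beta}\,a_{ii}.\tag{4}
$$

We call $\kappa_i$ the *margin* of agent $i$. It is zero for an agent without self-loops.

### 4.1 Failure of Convergence

**Theorem 1.** *Let $n=3$, $\alpha=0$, and $\lambda,\beta\in(0,1)$. For $w,a\in[0,1)$, let $W$ have diagonal entries $w$ and off-diagonal entries $(1-w)/2$, and define $A$ likewise from $a$. Write $\theta,\kappa$ for the common values in (4). Activate the agents in the order $1,2,3,1,2,3,\dots$, starting from $x(0)=(1,-1,1)$.*

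*(i) Let $w=a=0$ and $\varepsilon=\pm1$. Let $\rho\in(0,1)$ solve $2\rho^2=\mu(1-\rho)$, and take $y(0)=(1,\,-\lambda-\mu\rho,\,\lambda+\mu\rho^2)$. Then every step is a switch, and no limit point of the trajectory is a steady state.*

*(ii) Let $\varepsilon=-1$ and $\kappa<0$. Then every step is a switch whenever $\|y(0)-\theta x(0)\|_\infty<|\kappa|$.*

*Proof.* See Appendix A. ∎

Both cases satisfy Assumptions 1–2, so each refutes [6, Theorem 4]. Case (ii) includes $w=0<a$, so adding the self-loop hypothesis of [4] does not repair that theorem.

**Example 1.** In case (i), take $\lambda=2/3$, so that $\rho=1/3$ and $y(0)=(1,-\frac79,\frac{19}{27})$. The successive values of $h_{\sigma(t)}$ are $-\frac1{81},\frac1{243},-\frac1{729},\dots$, and the newly adopted opinions are $-\frac{55}{81},\frac{163}{243},-\frac{487}{729},\dots$. Every switch is strictly profitable, but the profits are summable, so a bounded potential cannot stop them.

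### 4.2 Convergence with Positive Margins

Consider the energy

$$
E(z)=\tfrac12\|y-\lambda x\|^2-\tfrac\mu2\,y^\top Wy-\tfrac\lambda2\,x^\top Bx-\lambda b_0\mathbf 1^\top x ,
$$

which is bounded on the state space. When $A$ has zero diagonal, $E$ agrees up to a negative factor and an additive constant with the potential of [4], taken without prejudices and with its action term multiplied by $\varepsilon$.

**Proposition 1.** *Under Assumption 1, suppose that agent $i$ alone updates, taking $z$ to $z'$. Put $\xi=x_i'-x_i$ and $\eta=y_i'-y_i$. Then*

$$
E(z)-E(z')=\frac{1+\mu w_{ii}}2\,(\eta-\theta_i\xi)^2+\lambda|\xi|\big(|h_i(z)|+\kappa_i\big).\tag{5}
$$

**Theorem 2.** *Let Assumption 1 hold, and let the agents be activated one at a time, each infinitely often. If $\kappa:=\min_i\kappa_i>0$, then every trajectory settles, with at most $(\max E-\min E)/(2\lambda\kappa)$ switches.*

*Proof.* Both statements are proved in Appendix B. ∎

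**Remark 1.** For anti-coordinating agents, the hypothesis reads

$$
\frac{\lambda(1-\lambda)w_{ii}}{1+(1-\lambda)w_{ii}}>\frac{(1-\beta)(2+\alpha)}{4\beta}\,a_{ii}\qquad\text{for all } i.
$$

It holds for all parameter values if agents give some weight to their own opinion ($w_{ii}>0$) and do not play the action game against themselves ($a_{ii}=0$). For coordinating agents, a self-loop in either layer is enough. By Theorem 1(i), the inequality $\kappa>0$ cannot be relaxed to $\kappa\ge0$.

**Remark 2.** If a set $S$ of agents updates at once, the margin becomes the matrix $K_S=\lambda\mu W_S(I+\mu W_S)^{-1}+B_S$, where $W_S$ and $B_S$ are principal submatrices. Under Assumption 1, every trajectory settles provided that each agent is activated infinitely often and $K_S$ is positive definite for every active set $S$ that occurs. This is also proved in Appendix B.

### 4.3 Generic Convergence with Nonnegative Margins

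The next result applies whenever $A$ has zero diagonal, and in particular to all networks without self-loops.

**Theorem 3.** *Let Assumptions 1–2 hold, and suppose that $\kappa_i\ge0$ for all $i$.*

*(i) Along every trajectory, $y_i(t)-\theta_ix_i(t)$ converges for each $i$.*

*(ii) There is a nonzero polynomial $P$, depending only on $A,W,\lambda,\varepsilon$, such that every trajectory settles whenever $P(\alpha,\beta)\ne0$.*

*(iii) For any fixed parameters, activation sequence, and $x(0)$, the trajectory settles for Lebesgue-almost every $y(0)\in[-1,1]^n$.*

*Proof.* See Appendix C. ∎

By Theorem 1(i), the exceptional sets in (ii) and (iii) can be nonempty. By Theorem 1(ii), statement (iii) can fail when the margins are negative.

**Remark 3.** The proof of the polarization result [6, Theorem 7] invokes [6, Theorem 4] only for trajectories whose actions never change. Lemma 2 can replace it in that step.

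## 5 Conclusion

The convergence theorem of [6] needs an additional hypothesis. For homogeneous agents on undirected layers who update one at a time within bounded windows, identity (5) supplies one. Positive margins give convergence from every initial state, and nonnegative margins give convergence from almost every initial opinion vector for each activation sequence. Negative margins allow robust oscillations. We have not characterized the individual networks on which every trajectory settles despite a zero or negative margin.

## Appendix A: Proof of Theorem 1

For $k\ge0$, define the strategy $\zeta_k=(-1)^k(1,\ \theta+c\rho^k)$. Take $c=\mu$ in case (i), and drop the term $c\rho^k$ in case (ii). Start agents $1,2,3$ at $\zeta_0,\zeta_1,\zeta_2$.

Suppose that at time $t$ the active agent $i$ holds $\zeta_t$ and the next two agents hold $\zeta_{t+1},\zeta_{t+2}$. We show that $i$ moves to $\zeta_{t+3}$, which is a switch and reproduces the same situation at time $t+1$. The actions of the other two agents cancel, and $b_0=0$, so $(Bx)_i+b_0=(-1)^tb_{ii}$.

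**Case (i).** Here $\theta=\lambda$ and $b_{ii}=0$, and the starting state is the one in the theorem. We have

$$
h_i=\mu(Wy)_i=\frac\mu2(-1)^{t+1}c\rho^{t+1}(1-\rho)=(-1)^{t+3}c\rho^{t+3}.
$$

By (2), the new action is $(-1)^{t+3}$ and the new opinion is $(-1)^{t+3}(\lambda+c\rho^{t+3})$, as required.

Every limit point therefore has the form $(x,\lambda x)$. At a steady state $y-\lambda x=\mu Wy$, so such a point would need $Wx=0$. This is impossible, because $W$ has eigenvalues $1,-\frac12,-\frac12$.

**Case (ii).** The opinions of the other two agents also cancel. Thus $\mu(Wy)_i=(-1)^t\mu w\theta$ and $h_i=(-1)^t\kappa$. Since $\kappa<0$, the new action is $(-1)^{t+3}$. The new opinion is $(-1)^t(\mu w\theta-\lambda)=(-1)^{t+3}\theta$, as required.

Now perturb $y(0)$ by less than $|\kappa|$ in the maximum norm. As long as the two trajectories have the same actions, the difference of their opinions solves (1), so its norm stays below $|\kappa|$ by Lemma 1. It cannot change the sign of $h_i$, so by induction the actions agree forever. ∎

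## Appendix B: Proofs of Proposition 1, Theorem 2, and Remark 2

**Proposition 1.** Put $g=\mu(Wy)_i$ and $m=\mu w_{ii}$. By (2), $y_i'-\lambda x_i'=g$, and so $y_i-\lambda x_i=g-(\eta-\lambda\xi)$. Since $W$ and $B$ are symmetric, the four terms of $E$ decrease by

$$
\tfrac12(\eta-\lambda\xi)^2-g(\eta-\lambda\xi),\qquad g\eta+\tfrac m2\eta^2,\qquad \lambda\xi(Bx)_i+\tfrac\lambda2b_{ii}\xi^2,\qquad \lambda b_0\xi ,
$$

respectively. Adding these and completing the square in $\eta$ gives

$$
\begin{aligned}
E(z)-E(z')&=\tfrac12(\eta-\lambda\xi)^2+\tfrac m2\eta^2+\lambda\xi h_i+\tfrac\lambda2b_{ii}\xi^2\\
&=\tfrac{1+m}2(\eta-\theta_i\xi)^2+\lambda\xi h_i+\tfrac\lambda2\kappa_i\xi^2 .
\end{aligned}
$$

Either $\xi=0$ or $\xi=2\operatorname{sgn}h_i$. In both cases $\xi h_i=|\xi||h_i|$ and $\xi^2/2=|\xi|$, which gives (5). ∎

**Theorem 2.** By (5), $E$ never increases, and it drops by at least $2\lambda\kappa$ at every switch. This bounds the number of switches, and Lemma 2 finishes the proof. ∎

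**Remark 2.** Let $\xi,\eta\in\mathbb R^S$ be the increments of the active agents, and put $M=\mu W_S$. The matrix $I+M$ is positive definite, since the eigenvalues of $M$ lie in $[-\mu,\mu]$. With $r=\eta-\lambda(I+M)^{-1}\xi$, the same expansion gives

$$
\begin{aligned}
E(z)-E(z')&=\tfrac12\|\eta-\lambda\xi\|^2+\tfrac12\eta^\top M\eta+\lambda\sum_{i\in S}\xi_ih_i+\tfrac\lambda2\xi^\top B_S\xi\\
&=\tfrac12r^\top(I+M)r+\lambda\sum_{i\in S}|\xi_i||h_i|+\tfrac\lambda2\xi^\top K_S\xi .
\end{aligned}
$$

There are finitely many sets $S$. So $E$ never increases, and it drops by at least a fixed positive amount whenever $\xi\ne0$. The proofs of Lemmas 1 and 2 apply equally to simultaneous activations. ∎

## Appendix C: Proof of Theorem 3

Let $\Theta=\operatorname{diag}(\theta_i)$ and $v=y-\Theta x$. Both terms in (5) are nonnegative and $E$ is bounded, so both are summable over time. Hence $v(t+1)-v(t)\to0$. Also, if there are infinitely many switches, then $h_{\sigma(t)}(z(t))\to0$ along the switching times.

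**Proof of (i).** For $i=\sigma(t)$, rule (2) gives

$$
v_i(t+1)=\mu(Wv(t))_i+c(t),\qquad c(t):=\mu(W\Theta x(t))_i+(\lambda-\theta_i)x_i(t+1).
$$

The numbers $c(t)$ lie in a finite set $C$ that depends only on $W$ and $\lambda$. If $s<t$ are consecutive activations of $i$, then $t-s\le T$, and therefore

$$
c(t)-c(s)=v_i(t+1)-v_i(s+1)-\mu\big(W(v(t)-v(s))\big)_i\longrightarrow0\quad\text{as } s\to\infty.
$$

Since $C$ is finite, there are a time $t_0$ and a vector $c^*\in C^n$ with $c(t)=c^*_{\sigma(t)}$ for all $t\ge t_0$. Put $v^*=(I-\mu W)^{-1}c^*$, which lies in a finite set depending only on $W$ and $\lambda$. Then $e(t):=v(t)-v^*$ solves (1) for $t\ge t_0$, and it tends to $0$ by Lemma 1.

**Proof of (ii).** Suppose that the trajectory does not settle. By Lemma 2, some agent $i$ switches infinitely often. At its activations, (2) gives $h_i(z(t))=e_i(t+1)+d(t)$, where

$$
d(t):=v_i^*-(\lambda-\theta_i)x_i(t+1)+(Bx(t))_i+b_0 .
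$$

Along the switching times of $i$, both $h_i$ and $e_i$ tend to $0$, while $d(t)$ takes finitely many values. Hence

$$
d(t)=0\quad\text{and}\quad h_i(z(t))=e_i(t+1)\qquad\text{at all sufficiently late switches of } i.\tag{6}
$$

The equation $d(t)=0$ can be written as

$$
4\beta g+\varepsilon(1-\beta)\big[2u+\alpha(1+u)\big]=0,
$$

with $g=v_i^*-(\lambda-\theta_i)x_i(t+1)$ and $u=(Ax(t))_i$. The pair $(g,u)$ lies in a finite set depending only on $A,W,\lambda$. For each pair, the left side is a nonzero polynomial in $(\alpha,\beta)$, because $2u$ and $1+u$ cannot both vanish. Let $P$ be the product of these polynomials. A trajectory that does not settle forces $P(\alpha,\beta)=0$.

For (iii), we need one more property of the linear iteration.

**Lemma 3.** *Under Assumption 2, let $e$ and $p$ solve (1) from some time on, with $p$ entrywise positive. Then $e_i(t)/p_i(t)$ converges for each $i$.*

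*Proof.* The iteration decouples over the connected components of the graph of $W$, so we restrict all vectors to one component. Let $\gamma<1$ be the smallest positive entry of $\mu W$, and let $L=nT$. We first claim that a solution $q$ with $q(s)\ge0$ satisfies

$$
\min_jq_j(s+L)\ge\gamma^L\max_jq_j(s+L).\tag{7}
$$

Let $Q=\max_jq_j(s+T)$ be attained at $k$, and let $r\in[s,s+T-1]$ be the last activation of $k$ before time $s+T$. Then $Q=q_k(r+1)=\mu(Wq(r))_k$.

If $w_{kk}>0$, put $U=\{k\}$. Otherwise, some neighbor $j\ne k$ has $q_j(r+1)=q_j(r)\ge Q$, and we put $U=\{k,j\}$. In both cases $q(r+1)\ge Q$ on $U$, and every member of $U$ has a neighbor in $U$.

From time $r+1$ on, add to $U$ each agent that is activated while it has a neighbor in $U$. Every member still has a neighbor in $U$, so at each step $\min_Uq$ remains at least $\gamma$ times its previous value. The set $U$ gains a member in every $T$ steps until it fills the component, which happens by time $s+L$. Hence $\min_jq_j(s+L)\ge\gamma^LQ$. Lemma 1 gives $Q\ge\max_jq_j(s+L)$, proving (7).

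Now let $\ell(t)=\min_je_j(t)/p_j(t)$. Inequalities between solutions persist in time, so $\ell(t)$ is nondecreasing and bounded above, and thus converges. Apply (7) to $p$ and to $q=e-\ell(s)p$. Evaluating all vectors at time $s+L$, we obtain

$$
0\le\frac{e_i}{p_i}-\ell(s)\le\frac{\max_jq_j}{\min_jp_j}\le\gamma^{-2L}\,\frac{\min_jq_j}{\max_jp_j}\le\gamma^{-2L}\big(\ell(s+L)-\ell(s)\big).
$$

The right side tends to $0$ as $s\to\infty$. ∎

**Proof of (iii).** Fix $\sigma$ and $x(0)$, and let $N$ be the set of vectors $y(0)$ that lead to infinitely many switches. It is a Borel set, since each $z(t)$ is a Borel function of $y(0)$. To each point of $N$ attach a label

$$
\big(t_0,\ x(0),\dots,x(t_0),\ v^*,\ i\big),
$$

with $t_0$, $v^*$, and $i$ as in the proofs of (i) and (ii). There are countably many possible labels.

Let $p$ solve (1) with $p(0)=\mathbf 1$. At successive switches of $i$, the quantity $h_i$ is nonzero and alternates in sign. By (6), $e_i$ takes both signs infinitely often. Lemma 3 then gives $e_i(t)/p_i(t)\to0$.

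Suppose that $y(0)$ and $\tilde y(0)=y(0)+\tau\mathbf 1$ lie in $N$ and have the same label. Their actions agree up to time $t_0$, so $\tilde y(t_0)-y(t_0)=\tau p(t_0)$. They also share $v^*$, so $\tilde e(t_0)-e(t_0)=\tau p(t_0)$. From then on $e$, $\tilde e$, and $p$ all solve (1), and therefore

$$
\tau=\frac{\tilde e_i(t)}{p_i(t)}-\frac{e_i(t)}{p_i(t)}\longrightarrow0 .
$$

Thus $\tau=0$. Each line parallel to $\mathbf 1$ contains at most one point of $N$ per label, so it meets $N$ in a countable set. By Fubini's theorem $N$ has measure zero, and by Lemma 2 every other initial opinion vector gives a trajectory that settles. ∎
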